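# AN APPROXIMATION ALGORITHM FOR BOUNDED-SCATTER CLUSTERING WITH EXACT CARDINALITIES AND ANY NUMBER OF CLUSTERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the search for $k$ disjoint clusters among $N$ points when the scatter of each cluster, that is, the sum of the distances from its points to its center, is bounded. The number $k$ is part of the input and the centers are unknown. We give a polynomial algorithm that attains the optimal value of the minimum cluster cardinality and exceeds the scatter bound by a factor of $\mathcal{O}(\log^{3.5}N\log\log N)$. The same factor is obtained for minimizing the largest scatter of $k$ clusters of a prescribed size, and in particular for partitioning a set into $k$ equal parts. Neither the number of clusters nor their sizes are relaxed. To our knowledge, earlier polynomial methods give only factors at least linear in $k$. The results hold for centers from the input set in every metric space, and for centroids in Euclidean space of any dimension. The main tool is a system of nested partitions whose boundaries can be charged to nearby points so that every point receives a polylogarithmic charge.

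**Keywords:** Clustering, max-min problem, bounded scatter, cardinality constraints, minimum-load clustering, approximation algorithm.

**MSC:** 90C27, 68W25.

## 1. INTRODUCTION

This paper deals with selecting large disjoint groups of similar objects from data that may contain outliers. Similarity is imposed on every group separately, through a bound on the sum of the distances to its center.

Khandeev and Neshchadim [1] gave $\frac12$-approximation algorithms for maximizing the smaller cardinality of two such groups. Their algorithm for centroids works on the line. They asked for more accurate algorithms and for algorithms that find more than two clusters.

When the number of clusters is part of the input, unknown centers cannot be enumerated. Our aim is to find clusters of the optimal cardinality in this setting, in any dimension. Unless P = NP, this requires enlarging the scatter bound (see Remark 15). We show that a polylogarithmic enlargement is enough.

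## 2. PROBLEM STATEMENTS AND SIMILAR PROBLEMS

Throughout, $\mathcal{Y}$ is a collection of $N\ge4$ points, not necessarily distinct, of a space with metric $d$.

**Definition 1.** *The scatter of $\mathcal{C}\subseteq\mathcal{Y}$ about a center $c$ is $F(\mathcal{C},c)=\sum_{y\in\mathcal{C}}d(y,c)$. In Euclidean space, $\bar y(\mathcal{C})$ denotes the centroid (arithmetic mean) of $\mathcal{C}$.*

**Problem CLUSTER**$(\mathcal{Y},k,L,U,T,A)$. *Given* $\mathcal{Y}$, integers $k\ge1$, $1\le L\le U\le N$, $T\ge 0$, and a number $A\ge0$. *Find* disjoint sets $\mathcal{C}_1,\dots,\mathcal{C}_k\subseteq\mathcal{Y}$ and centers $c_1,\dots,c_k$ such that

$$L\le|\mathcal{C}_i|\le U\quad(i=1,\dots,k),\qquad \sum_{i}|\mathcal{C}_i|\ge T, \tag{1}$$

$$F(\mathcal{C}_i,c_i)\le A\quad(i=1,\dots,k). \tag{2}$$

Thus at most $N-T$ points may be declared outliers. The case $L=U=M$, $T=kM$ gives two optimization problems.

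- In **problem $M_{\max}$**, the bound $A$ is given and $M$ is maximized. Deleting points from a cluster does not increase its scatter, so for $k=2$ this is the maximin problem of [1].
- In **problem $A_{\min}$**, the size $M$ is given and $A$ is minimized. For $N=kM$ this is the partition into equal parts with the least maximum scatter. For $k=2$ it is solved by exhaustive search in the experiments of [1].

The maximin problem is NP-hard already for two clusters on the line [2]. Approximation of the cardinality for more clusters is studied in [3]. If the centers are prescribed, the rounding of Shmoys and Tardos [4] gives the optimal cardinality with scatter at most $2A$. We therefore consider only unknown centers.

Minimizing the largest scatter of a partition without size constraints is known as min-max star cover or minimum-load $k$-clustering. Constant factors are known if more than $k$ clusters are allowed [5], [6], [7], or if the running time may be exponential in $k$ [8]. On the line there is an approximation scheme [9]. For polynomial algorithms with $k$ clusters in general metrics, the best factor reported in [9], [10] is $\mathcal{O}(k)$.

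For equal parts, earlier work concerns the *sum* of the scatters [11], which is a case of capacitated $k$-median. Its $\mathcal{O}(\log k)$-approximation (see [12]) yields the factor $\mathcal{O}(k\log k)$ for problem $A_{\min}$ with $N=kM$. We know of no better earlier bound. That algorithm uses random tree embeddings [13], which control each scatter only in expectation.

The loss of a factor $k$ is real. Put $M+1$ points at position $1$ of the line, $M$ points at each of the positions $2,\dots,k-1$, and $M-1$ points at position $k$, where $M\ge 2$. Giving the spare point to the last cluster minimizes the sum of the scatters, but creates a scatter of $k-1$. If every cluster instead passes one point to the next, all scatters are at most $1$. So an algorithm must choose the centers while allowing for long chains of exchanges.

Our main result is the following.

**Theorem 2.** *There is a polynomial algorithm that, for every instance of problem **CLUSTER**, does one of two things:*

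1. *It correctly reports that there is no solution, even with centers anywhere in the space.*
2. *It returns $k$ disjoint clusters satisfying (1) and centers $c_i\in\mathcal{Y}$ with $F(\mathcal{C}_i,c_i)\le\alpha A$ for all $i$, where*

$$\alpha=\mathcal{O}\big((U/L)^2\log^{3.5}N\,\log\log N\big).$$

The proof borrows ball growing [14], weight doubling [15], and the rounding of [4]. Certifying the boundary of a set by a flow is in the spirit of Räcke's decomposition [16]. Distances much larger than $A$ are handled by the tree cut sparsifier of Räcke and Shah [17]. Such trees were combined with dynamic programming for source location in [18]. The new parts are the charging of boundaries (Propositions 6 and 7) and its conversion into exchanges between clusters (Propositions 11 and 12).

Section 3 constructs the nested partitions. Section 4 uses them to define a relaxation on a tree and solves it exactly. Section 5 turns its solution into clusters and proves Theorem 2. Section 6 treats centroids.

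## 3. NESTED PARTITIONS OF THE INPUT SET

In this section $\delta$ is any pseudometric on $\mathcal{Y}$, and $m\ge0$ is an integer with $2^m<2N$. All distances refer to $\delta$.

**Definition 3.** *A ball is a pair $\beta=(p,r)$ with center $p\in\mathcal{Y}$ and radius $r\in\{1,2,4,\dots,2^m\}$. In set operations it stands for $\{q\in\mathcal{Y}:\delta(p,q)\le r\}$. Its capacity is $\operatorname{cap}(\beta)=1/r$. The boundary $b(X)$ of a set $X\subseteq\mathcal{Y}$ is the total capacity of the balls that have their center in $X$ and are not contained in $X$.*

In Section 4, $b(X)$ will bound the number of points that clusters centered in $X$ can take from outside $X$.

**Definition 4.** *Two different balls $(p,r)$ and $(p',r')$ are adjacent if*

$$\delta(p,p')\le r+r'+\min(r,r').$$

Intersecting balls are adjacent. The extra term $\min(r,r')$ is needed in Proposition 6.

**Algorithm $\mathcal{A}_1(\mathcal{Y},\delta,m)$**

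1. Put $w(p)=1$ for all $p\in\mathcal{Y}$. For each level $j=0,\dots,m$, put $Z=\mathcal{Y}$ and repeat Steps 2–4 (one *round*) until $Z$ is empty.
2. Choose $x\in Z$. Find the least $R\in\{0,\,3\cdot2^j,\,6\cdot2^j,\dots\}$ for which the *kernel* $K=\{p\in Z:\delta(x,p)\le R\}$ and the *shell* $W=\{p\in Z:R<\delta(x,p)\le R+3\cdot2^j\}$ satisfy $|W|\le|K|$ and $w(W)\le w(K)/2$.
3. Take the adjacency graph of the balls with center in $Z$ and radius at most $2^j$. Call a ball *inner*, *middle* or *outer* if its center is in $K$, in $W$ or in neither. Find a set $\Sigma$ of middle balls of least total capacity that separates the inner balls from the outer ones. Let $S\subseteq\mathcal{Y}$ be the union of the balls reachable from the inner balls after $\Sigma$ is deleted.
4. The points of $S$ that are not yet in a cell of $\mathcal{Q}_j$, if there are any, form a new cell of $\mathcal{Q}_j$. Double $w$ on $W$ and remove $K$ from $Z$.
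5. When all levels are finished, return the partitions $\mathcal{P}_0,\dots,\mathcal{P}_m$, where $\mathcal{P}_\ell$ is the common refinement of $\mathcal{Q}_\ell,\dots,\mathcal{Q}_m$.

An inner ball is never adjacent to an outer one, so $\Sigma$ exists. It is found by one maximum flow computation. Each level has at most $N$ rounds, and their kernels partition $\mathcal{Y}$. The set $S$ contains every inner ball, so $K\subseteq S$ and $\mathcal{Q}_j$ is a partition of $\mathcal{Y}$. Since $S$ is a union of balls, points at distance zero are never separated. We regard cells of different levels as different even if they are equal as sets.

**Proposition 5.** *There is an integer $D=\mathcal{O}(\log N)$, $D\ge4$, such that:*

*(a) every point lies in at most $\sigma=2\log_2N+2$ shells, counted over all levels;*

*(b) every set $S$ of level $j$, and hence every cell of $\mathcal{P}_j$, has diameter at most $D2^j$;*

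*(c) if a ball of radius at most $2^j$ meets the cells $X_1,\dots,X_n$ of $\mathcal{Q}_j$, listed in order of creation, then it belongs to the separators $\Sigma$ of the rounds that created $X_1,\dots,X_{n-1}$.*

*Proof.* (a) A round increases the total weight by at most $w(K)/2$, and the weights in $K$ do not change again during that level. So the increase during a level is at most half of the total weight at its end. Hence each level at most doubles the total weight, and always $w(\mathcal{Y})\le2^{m+1}N<4N^2$. A point that has been in $s$ shells has weight $2^s$, which gives (a).

(b) If a value of $R$ is rejected, then passing to the next value multiplies $|K|$ by more than $2$ or $w(K)$ by more than $3/2$. So there are at most $J=\lceil\log_2N+\log_{3/2}(4N^2)\rceil$ rejections. No outer ball is reachable in Step 3, so $S$ lies within distance $R+4\cdot2^j$ of $x$. Take $D=6J+8$.

(c) In any round, a ball of the graph that is not in $\Sigma$ and meets $S$ is equal or adjacent to a reachable ball. It is therefore reachable and contained in $S$.

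The given ball meets $X_n$, so it is not contained in any set $S$ built at this level before $X_n$. In particular, its center has not been in a kernel and stays in $Z$ until $X_n$ is created. In the rounds of $X_1,\dots,X_{n-1}$ the ball thus belongs to the graph, meets $S$, and is not contained in $S$. Hence it is in $\Sigma$. □

The next statement is the key step. At every scale up to $2^j$, the capacity of a separator can be charged to nearby points, and the charges of all scales together are small at each point.

**Proposition 6.** *Consider a round of level $j$ with kernel $K$, shell $W$ and separator $\Sigma$. For all $\beta\in\Sigma$ and $0\le\ell\le j$ one can compute a measure $\mu_{\beta,\ell}$ on $W$ of total mass $\operatorname{cap}(\beta)$, supported within distance $4\cdot2^\ell$ of the center of $\beta$, such that*

$$\sum_{\beta\in\Sigma}\sum_{\ell=0}^{j}2^\ell\mu_{\beta,\ell}(p)\le8(m+1)\qquad(p\in W). \tag{3}$$

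*In addition,*

$$2^j\operatorname{cap}(\Sigma)\le4(m+1)|K|. \tag{4}$$

*Proof.* By the max-flow min-cut theorem, there are polynomially many simple paths $P$ with weights $f_P>0$ and the following properties. Each path goes from an inner ball to an outer ball through middle balls. The paths through a middle ball have total weight at most its capacity. Finally, $\sum_Pf_P=\operatorname{cap}(\Sigma)$.

Every path meets $\Sigma$. It follows that every path meets $\Sigma$ exactly once, and that the paths through $\beta\in\Sigma$ have total weight $\operatorname{cap}(\beta)$. Increasing a radius preserves adjacency, so we may assume that both ends of every path have radius $2^j$.

Fix a path $P$ and its ball $\beta\in\Sigma$. No ball before $\beta$ is adjacent to a ball after $\beta$, since otherwise $\Sigma$ would not be a separator.

We grow a subpath of $P$, starting from $\beta$ alone. Let $\lambda$ be the sum of the radii in the current subpath. Let $(p,r)$ and $(p',r')$, with $r\le r'$, be the balls of $P$ next to its two ends. These two balls are not adjacent. Together with the triangle inequality along the subpath, this gives

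$$r+r'+r<\delta(p,p')\le r+r'+4\lambda .$$

Here each ball of the subpath contributes at most twice its radius to each of the two steps that involve it. Therefore

$$r<4\lambda. \tag{5}$$

If $r<2^j$, we add $(p,r)$ to the subpath and continue. Otherwise we stop. Only middle balls are added, and by (5) the final sum of radii satisfies $\lambda_P>2^j/4$.

Divide $[0,\lambda_P)$ into consecutive half-open intervals, one for each ball of the subpath in order of addition. The length of an interval is the radius of its ball. Let $y_P(u)$ be the center of the ball whose interval contains $u$.

If this ball is not $\beta$, it was added when $\lambda\le u$, so just after its addition $\lambda<5u$ by (5). Centers of adjacent balls are at distance at most $3/2$ times the sum of their radii. Hence $y_P(u)$ is always within distance $15u$ of the center of $\beta$.

For $0\le \ell\le j$ let $I_\ell=[2^\ell/8,\,2^\ell/4)$. These intervals are disjoint and lie in $[0,\lambda_P)$. Define

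$$\mu_{\beta,\ell}(p)=\sum_{P\ni\beta}f_P\cdot\frac{8}{2^\ell}\cdot\operatorname{length}\{u\in I_\ell:y_P(u)=p\}.$$

This measure has the required mass and support. Since the intervals $I_\ell$ are disjoint, the left side of (3) is at most

$$8\sum_Pf_P\sum_{r:\,(p,r)\in P}r\ \le\ 8\sum_r r\cdot\frac1r\ \le\ 8(m+1).$$

In the same way,

$$\frac{2^j}{4}\operatorname{cap}(\Sigma)\le\sum_Pf_P\lambda_P\le(m+1)|W|\le(m+1)|K|,$$

which is (4). □

**Proposition 7.** *For every $\ell$ and every $X\in\mathcal{P}_\ell$ one can compute a measure $\mu_X$ on $\mathcal{Y}$ of total mass $b(X)$, supported within distance $4\cdot2^\ell$ of $X$, such that*

$$\sum_{\ell=0}^m\sum_{X\in\mathcal{P}_\ell}2^\ell\mu_X(p)\le(m+1)(1+8\sigma)\qquad(p\in\mathcal{Y}). \tag{6}$$

*Proof.* The measure $\mu_X$ has one summand for each ball $\beta=(p,r)$ counted in $b(X)$.

If $r>2^\ell$, the summand is the mass $1/r$ placed at $p$. Since $\sum_{2^\ell<r}2^\ell/r<1$, and $p$ is the center of $m+1$ balls, these summands contribute at most $m+1$ to (6).

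If $r\le2^\ell$, then $\beta$ meets two cells of some $\mathcal{Q}_j$ with $j\ge\ell$. By Proposition 5(c), it lies in the separator of a round of level $j$. The summand is the measure $\mu_{\beta,\ell}$ of one such round. A pair $(\beta,\ell)$ is used only for the cell containing the center of $\beta$. By (3) and Proposition 5(a), these summands contribute at most $8(m+1)\sigma$. □

We also need an undirected multigraph $G$ whose vertices are the cells of $\mathcal{P}_m=\mathcal{Q}_m$. For every ball $\beta$, list the cells $X_1,\dots,X_n$ that it meets in order of creation. For each $a<n$, add an edge $X_aX_{a+1}$ of capacity $\operatorname{cap}(\beta)$. We say that this edge *belongs* to the round that created $X_a$.

If $X$ is a union of cells of $\mathcal{P}_m$, let $g(X)$ be the capacity of the corresponding cut of $G$. The graph has three properties.

- **(G1)** $b(X)\le g(X)$, because a ball that meets both $X$ and its complement gives an edge of the cut.
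- **(G2)** The edges that belong to a round have total capacity at most $4(m+1)|K|/2^m$, where $K$ is the kernel of the round. This follows from Proposition 5(c) and (4).
- **(G3)** Every point of this kernel is within distance $2D2^m$ of each end cell of such an edge. Indeed, $K\cup X_a\subseteq S$, and $X_a$ and $X_{a+1}$ meet a common ball.

## 4. AUXILIARY PROBLEM ON A TREE

### 4.1. Construction of the auxiliary problem

Consider an instance of problem **CLUSTER** with $A>0$. Put

$$h=\lceil L/4\rceil,\qquad m=\lceil\log_2U\rceil,\qquad\kappa=8U/L .$$

We first form disjoint *groups*. While some ungrouped point $a$ has at least $h$ ungrouped points, itself included, within distance $4A/L$, we make a group of $a$ and $h-1$ other such points. The point $a$ is the *leader* of the group. Let $\pi(p)$ be the leader of the group of $p$, and let $\pi(p)=p$ if $p$ stays ungrouped. Define

$$\delta(p,q)=\frac{L}{11A}\,d(\pi(p),\pi(q)). \tag{7}$$

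We apply Section 3 to this $\delta$ and $m$. To the graph $G$ we apply the following known result.

**Proposition 8** (Räcke and Shah [17]). *For an undirected capacitated graph with $n$ vertices, one can construct in polynomial time a capacitated tree whose leaves are these vertices, with the following property. For every vertex set $X$, the least capacity of a tree cut separating $X$ from the other leaves lies between $g(X)$ and $\omega g(X)$. Here $g(X)$ is the capacity of the cut in the graph and $\omega=\mathcal{O}(\log^{1.5}n\log\log n)$.*

The capacities of $G$ are polynomially bounded multiples of $2^{-m}$. If $G$ is disconnected, we join the trees of its components by edges of capacity zero. We fix $\omega=\Theta(\log^{1.5}N\log\log N)$, root the tree at an inner node (adding one if necessary), and identify each node with the union of the cells below it. We call these sets *upper nodes*.

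We use Proposition 8 in the following form.

**(G4)** Let $v$ be a real vector on the vertices of $G$ with $|v(X)|\le\kappa g(X)$ for every upper node $X$, including the root. Then $v$ is the net outflow of a flow in $G$ that loads each edge by at most $\kappa\omega$ times its capacity.

Indeed, the tree edge above $X$ has capacity at least $g(X)$, so $v/\kappa$ can be routed in the tree. Hence $|v(X)|\le\kappa\omega g(X)$ for all vertex sets $X$, and the max-flow min-cut theorem applies.

Below each cell of $\mathcal{P}_m$ we attach the cells of $\mathcal{P}_{m-1},\dots,\mathcal{P}_0$ according to inclusion. We call them *lower nodes*. The result is a rooted tree $\mathcal{T}$ whose leaves are the cells of $\mathcal{P}_0$.

**Problem TREE.** *Find* points $a_1,\dots,a_k\in\mathcal{Y}$, integers $t_i\in[L,U]$ with $\sum_it_i\ge T$, and numbers $z_{iq}\ge0$ with

$$\sum_{q\in\mathcal{Y}}z_{iq}=t_i,\qquad\sum_iz_{iq}\le1,$$

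such that the quantities

$$\operatorname{in}(X)=\sum_{i:\,a_i\in X}\ \sum_{q\notin X}z_{iq},\qquad\operatorname{out}(X)=\operatorname{in}(\mathcal{Y}\setminus X)$$

satisfy

$$\operatorname{in}(X)\le\kappa b(X)\quad\text{for every lower node }X, \tag{8}$$

$$\operatorname{in}(X)\le\kappa g(X),\quad\operatorname{out}(X)\le\kappa g(X)\quad\text{for every upper node }X. \tag{9}$$

**Proposition 9.** *If problem **CLUSTER** has a solution with arbitrary centers, then problem **TREE** has a solution.*

*Proof.* Let $\mathcal{C}_i$, $c_i$ be a solution. Call the points of $\mathcal{C}_i$ within distance $2A/L$ of $c_i$ its *core*. By (2), fewer than $L/2$ points of $\mathcal{C}_i$ lie outside the core. So the core has at least $(L+1)/2\ge2h-1$ points.

The core has diameter at most $4A/L$, so at most $h-1$ of its points stay ungrouped, and at least $h$ are grouped. The cores are disjoint and every group has $h$ points. Therefore any $s$ cores meet at least $s$ groups. By Hall's theorem there are distinct groups $\Gamma_1,\dots,\Gamma_k$ such that $\Gamma_i$ meets the core of $\mathcal{C}_i$.

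Let $a_i$ be the leader of $\Gamma_i$. Then $d(a_i,c_i)\le6A/L$. Also $d(q,\pi(q))\le4A/L$ for all $q$, so

$$\sum_{q\in\mathcal{C}_i}\delta(a_i,q)\le\frac{L}{11A}\Big(A+\frac{10AU}{L}\Big)\le U. \tag{10}$$

Put $t_i=|\mathcal{C}_i|$, and let $z_{iq}$ be the indicator of $q\in\mathcal{C}_i$.

Let $X$ be any union of cells of $\mathcal{P}_0$. Suppose that $a_i\in X$ and $n_i=|\mathcal{C}_i\setminus X|>0$. By (10), some point outside $X$ is at $\delta$-distance at most $U/n_i$ from $a_i$. Since $1\le U/n_i\le2^m$, there is an admissible radius $r$ with $U/n_i\le r<2U/n_i$.

All points of $\Gamma_i$ are at $\delta$-distance zero from $a_i$, so they lie in $X$. Thus the $h$ balls $(p,r)$ with $p\in\Gamma_i$ are counted in $b(X)$, and their total capacity is $h/r\ge n_i/\kappa$. The groups are disjoint, so summing over $i$ gives $\operatorname{in}(X)\le\kappa b(X)$.

This proves (8). Applying it to an upper node and to its complement, and using (G1), we get (9). □

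### 4.2. Exact algorithm for the auxiliary problem

**Proposition 10.** *Problem **TREE** is solvable in polynomial time.*

*Proof.* Denote the bounds on $\operatorname{in}(X)$ and $\operatorname{out}(X)$ by $u^-(X)$ and $u^+(X)$. For lower nodes $u^+(X)=\infty$, and at the root both bounds are zero. For given $a_i$ and $t_i$ define

$$e(X)=|X|-\sum_{i:\,a_i\in X}t_i\quad\text{if }X\text{ is a leaf},$$

$$e(X)=\sum_{X'\text{ a child of }X}\min\big(e(X'),u^+(X')\big)\quad\text{otherwise}.$$

We claim that suitable numbers $z_{iq}$ exist if and only if

$$e(X)\ge-u^-(X)\quad\text{for every node }X. \tag{11}$$

Suppose that they exist. The quantity $\operatorname{out}(X)-\operatorname{in}(X)$ is additive over children. By induction it is at most $\min(e(X),u^+(X))$. It is also at least $-u^-(X)$, which gives (11).

Conversely, assume (11). Let each leaf $X$ supply $|X|$ units, and let it demand $t_i$ units for each $i$ with $a_i\in X$. Send $\min(e(X),u^+(X))$ units from each non-root node $X$ to its parent, where a negative amount goes downward. This respects both bounds, meets all demands, and leaves a non-negative surplus at every node. Decompose the flow into paths and discard those that end in a surplus. Spreading the used supply of each leaf evenly over its points gives $z$.

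It remains to choose $a_i$ and $t_i$ subject to (11). For each node $X$ and each pair $n\le k$, $t\le N$, consider the ways to place $n$ clusters of total size $t$ in $X$ so that (11) holds at $X$ and below it. We store one with the largest $e(X)$. At a leaf, the sizes can be chosen exactly when $nL\le t\le nU$. The value $e(X)$ is nondecreasing in the values of the children, so the table of $X$ is obtained by merging their tables one at a time. A solution exists exactly when the root has an entry with $n=k$ and $t\ge T$. □

## 5. ALGORITHM FOR PROBLEM WITH CENTERS FROM THE INPUT SET

### 5.1. Construction of the clusters

A solution of problem **TREE** may assign very distant points to a cluster, as in the example of Section 2. We keep $a_i$ and $t_i$ and change the assignment. The first step replaces each long assignment by a sequence of moves, so that the moves starting at any one point have small total length. Put

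$$E=10D\kappa(m+1)\lceil1+8\sigma+4\omega\rceil,\qquad H=5D2^m .$$

**Proposition 11.** *From a solution of problem **TREE** one can compute measures $s_1,\dots,s_k$ on $\mathcal{Y}$ and numbers $\Phi(p,q)\ge0$ with the following properties. The measure $s_i$ has total mass $t_i$ and is supported within $\delta$-distance $3D$ of $a_i$. We have $\Phi(p,q)=0$ whenever $\delta(p,q)>H$. For every $p\in\mathcal{Y}$,*

$$\sum_is_i(p)+\sum_q\Phi(q,p)\le1+\sum_q\Phi(p,q), \tag{12}$$

$$\sum_q\Phi(p,q)\,\delta(p,q)\le E. \tag{13}$$

*Proof.* We construct weighted *routes*. A route consists of an index $i$, a possibly empty sequence of *stations*, and a destination $q\in\mathcal{Y}$. A station is either a lower node or an edge of $G$. Edges of $G$ are given level $m$.

Suppose that $a_i$ and $q$ lie in the same cell of $\mathcal{P}_m$. We make a route of weight $z_{iq}$ from $i$ to $q$. Its stations are the lower nodes that contain $a_i$ but not $q$, in increasing order of level.

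Call the other pairs $(i,q)$ *distant*. By (9), we may apply (G4) to the vector $v(X)=\operatorname{in}(X)-\operatorname{out}(X)$, $X\in\mathcal{P}_m$. Decompose the resulting flow into paths, dropping cycles. At each vertex $X$, add a path without edges of weight $\min(\operatorname{in}(X),\operatorname{out}(X))$.

Now the paths starting at $X$ have total weight $\operatorname{in}(X)$, which is the weight of the distant pairs with $a_i\in X$. The paths ending at $X$ have total weight $\operatorname{out}(X)$, which is the weight of the distant pairs with $q\in X$. Splitting the paths proportionally, we give each of them an index $i$ at its start and a destination $q$ at its end, so that every index and every destination keeps its total distant weight. Each such path gives a route. Its stations are all the lower nodes containing $a_i$, in increasing order of level, followed by the edges of the path.

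Altogether, the routes with index $i$ have weight $t_i$, and those with destination $q$ have weight at most $1$. The routes through a lower node $X$ have weight $\operatorname{in}(X)\le\kappa b(X)$. The routes through an edge have weight at most $\kappa\omega$ times its capacity.

Next we replace each route by a sequence $\nu_1,\dots,\nu_n$ of probability distributions on $\mathcal{Y}$:

- a lower node $X$ is replaced by $\mu_X/b(X)$ (a node with $b(X)=0$ carries no weight);
- an edge is replaced by the uniform distribution on the kernel of the round to which it belongs;
- the destination $q$ is replaced by the unit mass at $q$, which is $\nu_n$.

A route with index $i$ and weight $f$ contributes $f\nu_1$ to $s_i$, and contributes $f\sum_{a<n}\nu_a(p)\nu_{a+1}(q)$ to $\Phi(p,q)$. Its contribution to

$$\sum_is_i(p)+\sum_q\Phi(q,p)-\sum_q\Phi(p,q)$$

is then $f\nu_n(p)$. This proves (12).

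Let $\nu_a$ come from a station of level $\ell$, and put $\ell'=\min(\ell+1,m)$. There is a cell of $\mathcal{P}_{\ell'}$ such that the supports of $\nu_a$ and $\nu_{a+1}$ both lie within distance $2D2^{\ell'}$ of it. For a lower node this cell is its parent, and for an edge it is the end at which the path arrives. The distance bounds follow from Proposition 7 and (G3). By Proposition 5(b), every move from this station has length at most

$$5D2^{\ell'}\le\min(H,\,10D2^\ell).$$

Likewise, $\nu_1$ is supported within distance $2D$ of the leaf containing $a_i$, and so within distance $3D$ of $a_i$.

Finally, fix a point $p$. It lies in exactly one kernel $K$ of level $m$. By (G2) and (6),

$$\sum_q\Phi(p,q)\,\delta(p,q)\le10D\Big(\kappa\sum_{\ell<m}\sum_{X\in\mathcal{P}_\ell}2^\ell\mu_X(p)+2^m\cdot\frac{\kappa\omega}{|K|}\cdot\frac{4(m+1)|K|}{2^m}\Big)\le E.\qquad\square$$

The second step shares the moves starting at a point among all the clusters that reach this point.

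**Proposition 12.** *Let $\tau=\lfloor\log_2N\rfloor+1$. Given $s_i$ and $\Phi$ as in Proposition 11, one can find in polynomial time disjoint sets $\mathcal{C}_i\subseteq\mathcal{Y}$ with $|\mathcal{C}_i|=t_i$ and*

$$\sum_{q\in\mathcal{C}_i}\delta(a_i,q)\le t_i(3D+E)+\Delta,\qquad\text{where }\Delta=3D+\tau(2E+H). \tag{14}$$

*Proof.* Put $\varphi(p)=\sum_q\Phi(p,q)$. Consider the following random walk on $\mathcal{Y}$. At $p$ it stops with probability $1/(1+\varphi(p))$, and it moves to $q$ with probability $\Pi(p,q)=\Phi(p,q)/(1+\varphi(p))$. All stopping probabilities are positive, so the expected number of moves is finite.

Start the walk from the measure $s_i$, and let $x_{iq}$ be the mass that stops at $q$. These numbers are found by solving a linear system, and $\sum_qx_{iq}=t_i$. We establish three properties of $x$.

*Every point is used at most once.* Let $s=\sum_is_i$. In terms of row vectors, (12) says that $s+(1+\varphi)\Pi\le1+\varphi$. By induction, $\sum_{a=0}^ns\Pi^a\le1+\varphi$ for all $n$. So the visits to $q$ have total mass at most $1+\varphi(q)$. Hence $\sum_ix_{iq}\le1$.

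*Every cluster has small fractional scatter.* Let $\eta(p)$ be the expected length of the walk from $p$. At a point $p$ where $\eta$ is largest, (13) gives

$$(1+\varphi(p))\,\eta(p)=\sum_q\Phi(p,q)\big(\delta(p,q)+\eta(q)\big)\le E+\varphi(p)\,\eta(p).$$

Thus $\eta\le E$ everywhere. By the triangle inequality,

$$\sum_qx_{iq}\,\delta(a_i,q)\le t_i(3D+E). \tag{15}$$

*Long assignments have total mass less than one.* From any starting point, the length of the walk exceeds $2E$ with probability at most $1/2$. When it first does so, it is at most $2E+H$. Applying this $\tau$ times with the Markov property, we see that the length exceeds $\tau(2E+H)$ with probability at most $2^{-\tau}$. Hence the pairs with $\delta(a_i,q)>\Delta$ have total $x$-mass at most $N2^{-\tau}<1$.

We now round as in [4]. For each $i$, sort the points by their distance from $a_i$. In this order, cut the masses $x_{iq}$ into $t_i$ consecutive *slots* of mass one, splitting a point between two slots where needed. This gives a fractional matching between slots and points that covers every slot.

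Delete the edges with $\delta(a_i,q)>\Delta$. The remaining fractional matching has value greater than $\sum_it_i-1$. The graph is bipartite, so it has an integral matching that covers every slot. Let $\mathcal{C}_i$ be the set of points matched to the slots of $i$.

The point matched to the last slot is at distance at most $\Delta$ from $a_i$. For any other slot, the distance of its matched point is at most the average distance in the next slot. Summing and using (15) gives (14). □

### 5.2. Approximation algorithm

**Algorithm $\mathcal{A}(\mathcal{Y},k,L,U,T,A)$**

1. Form the groups and the pseudometric (7).
2. Run algorithm $\mathcal{A}_1(\mathcal{Y},\delta,m)$. Construct the graph $G$ and the tree $\mathcal{T}$.
3. Solve problem **TREE**. If it has no solution, report that problem **CLUSTER** has no solution and stop.
4. Construct $\mathcal{C}_1,\dots,\mathcal{C}_k$ by Propositions 11 and 12. Return them with the centers $c_i=\pi(a_i)$.

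*Proof of Theorem 2.* First let $A>0$. Every step takes polynomial time. A report at Step 3 is correct by Proposition 9. Otherwise the returned clusters are disjoint and have sizes $t_i$, so (1) holds.

It remains to estimate (14). The numbers $D$, $\sigma$, $\tau$ and $m+1$ are $\mathcal{O}(\log N)$. Also $m+1\le U$ and $2^m<2U$. Therefore $E=\mathcal{O}(\kappa\omega(m+1)\log N)$, and each of $UE$, $\tau E$ and $\tau H$ is $\mathcal{O}(U\kappa\omega\log^2N)$. The same bound holds for the right side of (14). By (7),

$$F(\mathcal{C}_i,c_i)\le\frac{4A}{L}\,U+\frac{11A}{L}\sum_{q\in\mathcal{C}_i}\delta(a_i,q)=\mathcal{O}\big((U/L)^2\,\omega\log^2N\big)\cdot A .$$

Substituting the value of $\omega$ gives the stated $\alpha$.

If $A=0$, we run the algorithm with a positive bound $A'$ such that $\alpha A'$ is smaller than every nonzero distance in $\mathcal{Y}$. Any returned cluster then has scatter zero. □

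**Remark 13.** *The algorithm only compares distances with each other and with rational multiples of $A$, so Euclidean square roots cause no difficulty. All steps outside Proposition 8 are deterministic. If the sparsest-cut routine used there is randomized, the bound $\alpha$ holds with high probability. A report that there is no solution is always correct.*

**Proposition 14.** *For centers from the input set, any metric and any $k$, there are polynomial algorithms with the following guarantees, where $\alpha=\mathcal{O}(\log^{3.5}N\log\log N)$.*

*(a) For problem $M_{\max}$, the algorithm finds $k$ disjoint clusters whose size is at least the optimum and whose scatters are at most $\alpha A$.*

*(b) For problem $A_{\min}$ with $kM\le N$, the algorithm finds $k$ disjoint clusters of size exactly $M$ whose largest scatter is at most $2\alpha$ times the optimum.*

*Proof.* (a) Run algorithm $\mathcal{A}$ with $L=U=M$ and $T=kM$ for every $M\le N/k$. Keep the largest $M$ for which it returns clusters. It does so for the optimal $M$.

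(b) If all points coincide, any $k$ disjoint sets of size $M$ are optimal. Otherwise let $d_{\min}$ and $d_{\max}$ be the least nonzero and the largest distance in $\mathcal{Y}$. The optimum is either zero or lies in $[d_{\min},Nd_{\max}]$. Try $A=0$, and then the powers of two in $[d_{\min},2Nd_{\max}]$ in increasing order. The first value for which clusters are returned is at most twice the optimum. □

**Remark 15.** *Unless P = NP, the scatter factors in Proposition 14 cannot be made smaller than $(1+\sqrt2)/2$, even in the plane. Deciding whether a grid graph can be partitioned into three-vertex paths is NP-complete [19]. Let $\mathcal{Y}\subset\mathbb{Z}^2$ be its vertex set, and take $k=N/3$ with $M=3$ or $A=2$. With the best center from $\mathcal{Y}$, a triple has scatter $2$ if it is a path, and at least $1+\sqrt2$ otherwise.*

## 6. ALGORITHM FOR PROBLEM WITH GEOMETRIC CENTERS

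Theorem 2 compares the output with solutions whose centers are arbitrary. This allows us to treat centroids with no restriction on the dimension.

**Proposition 16.** *In Euclidean space of any dimension, Theorem 2 and Proposition 14 remain true with $c_i=\bar y(\mathcal{C}_i)$ and with $\alpha$ replaced by $2\alpha$.*

*Proof.* A solution with centroids is a solution with arbitrary centers, so algorithm $\mathcal{A}$ returns clusters whenever one exists. For every cluster $\mathcal{C}$ and every point $c$,

$$|\mathcal{C}|\cdot\|\bar y(\mathcal{C})-c\|=\Big\|\sum_{y\in\mathcal{C}}(y-c)\Big\|\le F(\mathcal{C},c).$$

Hence $F(\mathcal{C},\bar y(\mathcal{C}))\le2F(\mathcal{C},c)$, and we may replace the returned centers by centroids. A nonzero scatter about a centroid also lies in $[d_{\min},Nd_{\max}]$, so the searches in Proposition 14 are unchanged. □

## 7. CONCLUSION

We have shown that, for any number of clusters with unknown centers, the optimal minimum cardinality can be reached in polynomial time if the scatter bound is enlarged by a polylogarithmic factor. Equivalently, the largest scatter of $k$ clusters of a prescribed size can be approximated within a polylogarithmic factor. This holds for centers from the input set in every metric and for centroids in every dimension. A limit on the number of outliers, and lower and upper size bounds of constant ratio, can be met exactly at the same time.

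We have not obtained a constant factor, and a wide gap remains between Theorem 2 and Remark 15. Because of the factor $(U/L)^2$, the theorem gives no useful bound when the cluster sizes may differ greatly. The proof also relies on the triangle inequality, so the case of squared distances remains open.
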